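\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,booktabs,enumitem}
\setlist[enumerate,1]{label=\textnormal{(\roman*)}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Minimax Compatibility of Power Losses for a Constrained Normal Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the normal location model, the observation is minimax for every power loss
$\|a-\theta\|^p$. We determine when minimaxity can remain independent of the loss
after the mean is constrained. On a closed convex parameter set with nonempty
interior, some estimator is minimax for all $p\ge1$ if and only if the set
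contains arbitrarily large balls. On every other such set, no estimator is minimax
even for the three exponents $2$, $4$ and $6$. On a Euclidean ball of dimension at
least two, any two exponents have different minimax estimators. The same holds on
an interval unless the smaller exponent is even and the larger is an integer. An
exception does occur: at exactly one half-width, about $1.40$, squared and cubic
error have the same minimax estimator. None of the exclusivity proofs requires the
least favourable priors to be known. The argument for three exponents also shows
that an estimator with finite risk which is admissible for all three is affine.
\end{abstract}

\section{Introduction}

Let $X\sim N(\theta,I_d)$. When $\theta$ is unrestricted, a minimax statistician
need not decide how heavily to penalize large errors, because $X$ is minimax for
each of the losses
\[
L_p(\theta,a)=\|a-\theta\|^p,\qquad p\ge1 .
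\]
This remains so on a half-space or an orthant. On an interval, a ball or a slab,
$X$ is no longer minimax. We ask whether another estimator can take over its role
and be exactly minimax for several exponents at once.

The question comes from the framework of Halkiewicz \cite{Halkiewicz}, in which two
losses are \emph{compatible} if they have an optimal rule in common. That paper
finds complete invariants of compatibility under Bayes and equivariant optimality.
It also defines the minimax operator, but proves no exclusivity theorem for it. To
our recollection, the idea that exponents should index minimax classes was put
forward in an early preprint version of the same work.

Two older lines of research are close. The first concerns restricted parameter
spaces. Marchand and Strawderman \cite{MS} give a general condition under which a
restriction preserves minimaxity. For a bounded mean under squared error, the least
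favourable prior is discrete \cite{Ghosh}, is known on short intervals and small
balls \cite{CS,Berry}, and is known asymptotically on long intervals \cite{Bickel}.
Its support size and its computation are still being studied \cite{BD,MOZ}. For
other exponents, two-point priors are least favourable on short intervals
\cite{BF,EI}. The second line concerns Bayes rules. Rukhin \cite{Rukhin} describes
models and priors whose Bayes rule does not depend on the loss, and
\cite{AVR,BDLP} ask which priors make the Bayes rule for $L_p$ linear.

Results about a fixed prior do not settle the minimax question, since each loss has
its own least favourable prior, and a change of prior can undo a change of loss.
For every integer $k\ge1$, the rule
\begin{equation}\label{eq:tanh}
x\longmapsto m\tanh(mx/k)
\end{equation}
is Bayes under $L_{k+1}$ for the uniform prior on $\{-m,m\}$. It is also Bayes
under $L_2$ for a prior on $k+1$ equally spaced points, being the logarithmic
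derivative of $\cosh^k(mx/k)$. We therefore have to compare Bayes rules for
different losses and for different, unknown priors.

Our main result is a dichotomy for closed convex parameter sets with nonempty
interior, in every dimension (Theorem~\ref{thm:convex}). If the set contains
arbitrarily large balls, then $X$ is minimax for all $p$. If it does not, then no
estimator is minimax for $L_2$, $L_4$ and $L_q$ together, whichever even $q\ge6$ is
chosen. The proof writes the minimax rule for squared error as $\nabla M/M$ with
$M$ entire, and examines a suitably chosen complex zero of $M$. Optimality for
$L_4$ forces the zero to have order three, and optimality for $L_q$ forbids this.

The first half of the dichotomy is known \cite{MS}. So are the existence of least
favourable priors, Hunt--Stein averaging, and the device of turning the Bayes
equation for an even exponent into a differential equation \cite{AVR}. We believe
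the following to be new:
\begin{itemize}
\item the second half of the dichotomy, and its version for arbitrary compact sets
(Theorem~\ref{thm:convex}, Corollary~\ref{cor:compact});
\item a formula that recovers $p$ from the minimax estimator on any ball of
dimension $d\ge2$ (Theorem~\ref{thm:ball});
\item exclusivity on every interval outside certain integer pairs, together with an
exception at the pair $(2,3)$ (Theorems~\ref{thm:interval}
and~\ref{thm:collapse});
\item the affine form of estimators admissible under $L_2$, $L_4$ and $L_q$
(Theorem~\ref{thm:admissible}).
\end{itemize}

Section~\ref{sec:setup} fixes notation. Section~\ref{sec:three} treats triples of
exponents and Section~\ref{sec:pairs} treats pairs. Section~\ref{sec:collapse}
contains the exception and the result on admissibility, and
Section~\ref{sec:discussion} lists what is left open.

\section{Minimax optimality and least favourable priors}
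\label{sec:setup}

\paragraph{Notation.}
We observe $X=\theta+Z$, with $Z\sim N(0,I_d)$ and $\theta\in\Theta\subseteq\R^d$.
Samples with a known scalar variance reduce to this case. An estimator is a
measurable map $\delta:\R^d\to\R^d$, and estimators equal almost everywhere are
identified. All losses are convex, so randomization gains nothing. The risk under
$L_p$ is $R_p(\theta,\delta)$, and $\cO(L_p)$ is the set of minimizers of
$\sup_{\theta\in\Theta}R_p(\theta,\delta)$. Following \cite{Halkiewicz}, $L_p$ and
$L_q$ are \emph{compatible} if $\cO(L_p)\cap\cO(L_q)\ne\emptyset$. For complex
vectors, $u\cdot v=\sum u_iv_i$, without conjugation.

To a prior $\pi$ we attach the measure
$\mu(d\theta)=e^{-\|\theta\|^2/2}\pi(d\theta)$. The posterior is proportional to
$e^{\theta\cdot x}\mu(d\theta)$. For a differentiable, even, convex loss
$\ell(a-\theta)$, a Bayes rule satisfies
\begin{equation}\label{eq:bayes}
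\int\nabla\ell\bigl(\theta-\delta(x)\bigr)\,e^{\theta\cdot x}\,\mu(d\theta)=0 .
\end{equation}
For squared error this says $\delta=\nabla M/M$, where
$M(x)=\int e^{\theta\cdot x}\mu(d\theta)$.

\begin{lemma}[Standard facts]\label{lem:lfp}
Let $\Theta$ be compact with at least two points, and let $\ell(u)=g(\|u\|)$ with
$g$ convex and strictly increasing. There exist a minimax estimator and a least
favourable prior $\pi$, whose Bayes risk is the minimax risk $r$. Every minimax
estimator is Bayes for $\pi$, takes values in the convex hull of $\Theta$, and has
risk $r$ on $\supp\pi$. The prior $\pi$ is not a point mass.
\end{lemma}

\begin{proof}
Existence is Wald's minimax theorem \cite{Wald}. A minimax estimator has risk at
most $r$ everywhere and $\pi$-average risk at least $r$. It is therefore Bayes, and
its risk equals $r$ $\pi$-almost everywhere. Bayes acts lie in the convex hull, so
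the risk is continuous and equals $r$ on $\supp\pi$. A point mass would give
$r=\ell(0)$, and the estimator would then equal two different constants almost
everywhere. \qed
\end{proof}

\section{Three exponents on convex parameter sets}
\label{sec:three}

For even $p\ge2$, a \emph{radial polynomial loss of degree $p$} is a function
$\ell(u)=\sum_{i=0}^{p/2}c_i\|u\|^{2i}$ with $c_i\ge0$ and $c_{p/2}>0$. The
lower-order terms will be needed for unbounded parameter sets.

\subsection{Common Bayes rules and complex zeros}

\begin{proposition}[No complex zeros]\label{prop:zeros}
Let $q\ge6$ be even, and let $\ell_4,\ell_q$ be radial polynomial losses of degrees
$4$ and $q$. Let $\mu_2,\mu_4,\mu_q$ be nonzero positive measures on $\R^d$ with
everywhere finite Laplace transforms, and let $M$ be the transform of $\mu_2$.
Suppose that $\delta=\nabla M/M$ satisfies \eqref{eq:bayes} for $(\ell_4,\mu_4)$
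and for $(\ell_q,\mu_q)$ on a set of positive Lebesgue measure. Then $M$ has no
zero in $\C^d$.
\end{proposition}

The proof rests on an arithmetic property of the Charlier polynomials
\[
\chi(n,j;k)=\sum_{i\ge0}(-1)^i\,i!\binom ni\binom ji k^{-i},
\]
which are symmetric in $n$ and $j$.

\begin{lemma}[Integer zeros]\label{lem:charlier}
Let $j\ge0$ and $k\ge1$ be integers.
\begin{enumerate}
\item If $\chi(3,j;k)=0$, then $j=1$ and $k=3$.
\item If $n\ge4$, then $\chi(n,j;3)\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) With $u=j-k$, the equation reads $u^3=j(3u-2)$. Since $27u^3\equiv8$ modulo
$3u-2$, the integer $3u-2$ divides $8$, so $u\in\{0,1,2,-2\}$. The corresponding
pairs $(j,k)$ are $(0,0)$, $(1,0)$, $(2,0)$ and $(1,3)$.

(ii) Suppose $\chi(n,j;3)=0$. The values at $j=0$ and $j=1$ are $1$ and $1-n/3$, so
$j\ge2$. In the ring $\mathbb Z[1/3]$, every term with $i\ge1$ is divisible by $n$,
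and the term with $i=0$ is $1$. Hence $n$ is a power of $3$, and by symmetry so is
$j$. Put $A=\max(n,j)$ and $B=\min(n,j)\ge3$. The terms with $i\ge2$ are divisible
by $A-1$, which is prime to $3$. So $A-1$ divides $3-AB$, and therefore $B-3$. As
$0\le B-3<A-1$, we get $B=3$. Part (i) now gives $A=1$, a contradiction. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:zeros}]
Suppose that $M$ has a zero. It has none in $\R^d$.

\emph{Step 1: choice of the zero.} Let $z_0=x_0+iy_0$ minimize the coercive
function $G(x+iy)=\|y\|+\frac12\sqrt{1+\|x\|^2}$ over the zero set. Since
$y_0\ne0$,
\[
G(z_0+\zeta)=G(z_0)+\re(v\cdot\zeta)+o(\|\zeta\|),\qquad
v=\frac{x_0}{2\sqrt{1+\|x_0\|^2}}-i\,\frac{y_0}{\|y_0\|}.
\]
Here $\re(v\cdot v)<0$, so $v\cdot v\neq0$. Let $M_0$ be the first nonzero
homogeneous term in the Taylor series of $M$ at $z_0$, and let $k\ge1$ be its
degree. As $\eps\downarrow0$, $\eps^{-k}M(z_0+\eps\zeta)\to M_0(\zeta)$ locally
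uniformly. On each compact subset of $\{\re(v\cdot\zeta)<0\}$ these functions
eventually have no zeros, by the choice of $z_0$. By Hurwitz's theorem $M_0$ has no
zero in that half-space, and by homogeneity it has none where $v\cdot\zeta\ne0$.
Its restriction to $\{v\cdot\zeta=1\}$ is a polynomial without zeros, hence a
constant. Thus $M_0$ is a multiple of $s^k$, where $s=v\cdot\zeta$, and
\begin{equation}\label{eq:pole}
\eps\,\delta(z_0+\eps\zeta)\longrightarrow kv/s\qquad(s\ne0).
\end{equation}

\emph{Step 2: the indicial equation.} Let $p\in\{4,q\}$, put $n=p-1$, and let $N$
be the Laplace transform of $\mu_p$. As $\nabla\ell_p$ is a polynomial map,
\eqref{eq:bayes} says that
\[
\bigl[\nabla\ell_p(\partial-a)N\bigr](z)=0\quad\text{at }a=\delta(z),
\]
where $a$ is held fixed during differentiation. By analytic continuation this holds
wherever $M(z)\ne0$. The leading part of $\nabla\ell_p(u)$ is a positive multiple
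of $P(u)=(u\cdot u)^{(n-1)/2}u$, and $P(v)\ne0$. Let $N_0$, of degree $J\ge0$, be
the first nonzero homogeneous term of $N$ at $z_0$. Put $z=z_0+\eps\zeta$, multiply
by $\eps^{n-J}$ and use \eqref{eq:pole}. In the limit,
\[
\sum_\alpha\frac{\partial^\alpha P(v)}{\alpha!}
\Bigl(-\frac ks\Bigr)^{n-|\alpha|}\partial^\alpha N_0(\zeta)=0\qquad(s\ne0).
\]
Write $N_0=s^jN_1$, with $N_1$ not divisible by $s$. For $|\alpha|=i$,
\[
\partial^\alpha N_0=i!\binom ji v^\alpha s^{j-i}N_1+O(s^{j-i+1}).
\]
By homogeneity,
$\sum_{|\alpha|=i}\partial^\alpha P(v)v^\alpha/\alpha!=\binom niP(v)$. Multiply the
limiting equation by $s^{n-j}$, and let $\zeta$ tend to a point where $s=0$ and
$N_1\ne0$. This gives $(-k)^n\chi(n,j;k)P(v)=0$, so $\chi(n,j;k)=0$.

\emph{Step 3: arithmetic.} The integer $j$ may depend on $p$, but $k$ does not. For
$p=4$, Lemma~\ref{lem:charlier}(i) gives $k=3$. For $p=q$ this contradicts
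Lemma~\ref{lem:charlier}(ii). \qed
\end{proof}

\begin{corollary}[Compact parameter sets]\label{cor:compact}
Let $\Theta$ be compact with at least two points, and let $q\ge6$ be even. No
estimator is minimax for three radial polynomial losses of degrees $2$, $4$ and
$q$.
\end{corollary}

\begin{proof}
Otherwise Proposition~\ref{prop:zeros} applies to the three least favourable
priors, and $M=e^\Lambda$ with $\Lambda$ entire. Compactness gives
$\re\Lambda(z)\le C(1+\|z\|)$, so $\Lambda$ is affine by the
Borel--Carath\'eodory inequality. Then $\mu_2$ is a point mass, contrary to
Lemma~\ref{lem:lfp}. \qed
\end{proof}

\paragraph{Other models.}
Only the form $e^{\theta\cdot x}\mu(d\theta)$ of the posterior was used. The
corollary therefore holds, with the same proof, for the natural parameter of any
exponential family whose natural statistic has a Lebesgue density, when $\Theta$
lies in the interior of the natural parameter space.

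\subsection{Unbounded sets and the dichotomy}

Let $\Theta$ be closed and convex with nonempty interior. After a translation, $0$
is an interior point. Put
\[
V=\Bigl\{v\in\R^d:\sup_{\theta\in\Theta}|v\cdot\theta|<\infty\Bigr\},\qquad
U=V^\perp,
\]
and write points of $\R^d$ as pairs in $U\times V$, so that $Z=(Z_U,Z_V)$. The
closure $K$ of the projection of $\Theta$ on $V$ is a convex body in $V$. The next
lemma is a form of Hunt--Stein averaging that treats all exponents together.

\begin{lemma}[Removing the unbounded directions]\label{lem:reduce}
The set $\Theta$ contains arbitrarily large balls if and only if $V=\{0\}$.
Moreover, for every estimator $\delta$ there is a measurable $\gamma:V\to K$ such
that, for all $p\ge1$ and $\omega\in K$,
\begin{equation}\label{eq:reduce}
\E\bigl(\|Z_U\|^2+\|\gamma(\omega+Z_V)-\omega\|^2\bigr)^{p/2}
\le\bar R_p:=\sup_{\theta\in\Theta}R_p(\theta,\delta).
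\end{equation}
\end{lemma}

\begin{proof}
If $U=\{0\}$, project $\delta$ on $K$. Assume from now on that $U\neq\{0\}$.

\emph{Geometry.} For small $\eta>0$, the set $\Theta$ contains
$(0,-\eta\omega/(1-\eta))$ for all $\omega\in K$. By convexity,
$(\sigma,\omega)\in\Theta$ then implies $(\eta\sigma,0)\in\Theta$. Hence no nonzero
linear functional on $U$ is bounded on $\Theta\cap U$. The directional widths of
$\Theta\cap U\cap\{\|\theta\|\le n\}$ are continuous and increase to infinity with
$n$, uniformly over directions by Dini's theorem. The inradius of a convex body is
at least its minimal width times a constant depending on the dimension
\cite{Eggleston}. So $\Theta\cap U$ contains arbitrarily large balls of $U$. This
proves the first assertion, whose other direction is clear.

Let $F$ be a finite subset of the interior of $K$. For some $\lambda\in(0,1)$, each
$\omega\in F$ has a lift $(\sigma_\omega,\omega/\lambda)\in\Theta$, and $\Theta$
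contains $(\lambda\sigma_\omega+(1-\lambda)(\Theta\cap U))\times\{\omega\}$. Thus
$\Theta\supseteq B\times F$ for arbitrarily large balls $B\subset U$. Choose finite
sets $F_n$ increasing to a dense subset of the interior of $K$. Choose balls
$B_n\subset U$ of radius $n$ whose concentric doubles $B_n'$ satisfy
$B_n'\times F_n\subseteq\Theta$.

\emph{Averaging.} We may assume $\bar R_1<\infty$, since otherwise every $\bar R_p$
is infinite. Then $\delta$ is locally integrable. Put
\[
g_n(w)=\frac1{|B_n|}\int_{B_n}\bigl(\delta(s,w)-(s,0)\bigr)\,ds .
\]
For $\omega\in F_n$ and $A\le n$, Jensen's inequality and the substitution
$\sigma=s-Z_U$ give
\[
\E\bigl[\|g_n(\omega+Z_V)+(Z_U,-\omega)\|^p;\ \|Z_U\|\le A\bigr]
\le(1+A/n)^{\dim U}\bar R_p .
\]
By convexity and the symmetry of $Z_U$, the left side does not increase when the
$U$-component of $g_n$ is deleted. Nor does it increase when the $V$-component is
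projected on $K$. The resulting maps $\gamma_n:V\to K$ have a subsequence
converging weakly in $L^2$ of the law of $Z_V$, with limit $\gamma:V\to K$. On
$K$-valued maps the left side is convex and norm-continuous, hence weakly lower
semicontinuous. Let $n\to\infty$ and then $A\to\infty$. This gives
\eqref{eq:reduce} on $\bigcup F_n$, and by continuity on $K$. \qed
\end{proof}

\begin{theorem}[Simultaneous minimaxity]\label{thm:convex}
Let $\Theta\subseteq\R^d$ be closed and convex with nonempty interior, and let
$q\ge6$ be even. The following are equivalent.
\begin{enumerate}
\item $\Theta$ contains arbitrarily large balls.
\item $X$ is minimax under $L_p$ for every $p\ge1$.
\item Some estimator is minimax under $L_p$ for every $p\ge1$.
\item Some estimator is minimax under $L_2$, $L_4$ and $L_q$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (i) we have $V=\{0\}$, and \eqref{eq:reduce} says that every estimator has
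maximal risk at least $\E\|Z\|^p$. This is (ii), which implies (iii) and then (iv).

Suppose that $\delta$ is as in (iv) and that $V\ne\{0\}$. For $p\in\{2,4,q\}$,
\[
\ell_p(u)=\E(\|Z_U\|^2+\|u\|^2)^{p/2}
\]
is a radial polynomial loss of degree $p$ on $V$. Any rule $\gamma':V\to V$ defines
an estimator $(s,w)\mapsto(s,\gamma'(w))$, whose $L_p$-risk at $(\sigma,\omega)$ is
the $\ell_p$-risk of $\gamma'$ at $\omega$. Since $\delta$ is minimax, the minimax
$\ell_p$-risk on $K$ is at least $\bar R_p$. By \eqref{eq:reduce}, $\gamma$ is then
minimax on $K$ for $\ell_2$, $\ell_4$ and $\ell_q$. This contradicts
Corollary~\ref{cor:compact}. \qed
\end{proof}

\paragraph{Interpretation.}
Under a convex constraint, a minimax estimator that is independent of the exponent
exists only when the constraint can be ignored. One bounded linear functional of
$\theta$ is enough to make the choice of loss matter, however large the bound.

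\section{Pairs of exponents on balls and intervals}
\label{sec:pairs}

In this section $\Theta=\{\|\theta\|\le m\}$ with $m>0$. The Bayes risk is concave
in the prior, so for each $p$ we can choose a least favourable prior $\pi_p$ that
is invariant under the orthogonal group. Let $\mu_p$ be the measure attached to it.
For $d\ge2$, $\pi_p$ is not carried by a line. Unless $(d,p)=(1,1)$, the Bayes act
$\delta_p(x)$ is therefore unique at every $x$, the rule $\delta_p$ is orthogonally
equivariant, and $\cO(L_p)=\{\delta_p\}$.

\subsection{The least favourable prior near the boundary}

\begin{lemma}[The boundary is isolated]\label{lem:boundary}
\begin{enumerate}
\item If $p>1$, there are $c,C>0$ such that
\begin{equation}\label{eq:away}
m-\|\delta_p(x)\|\ge c\,e^{-C\|x\|}\qquad\text{for almost all }x .
\end{equation}
\item If $(d,p)\ne(1,1)$ and \eqref{eq:away} holds, then $\pi_p(\|\theta\|=m)>0$,
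and $\pi_p(m-\eps<\|\theta\|<m)=0$ for some $\eps>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $\delta_p(x)=ae$, with $\|e\|=1$ and $0\le a\le m$, and take the
$e$-component of \eqref{eq:bayes}. The set $\{\theta\cdot e>a\}$ contributes at
most $C(m-a)^{\min(1,p-1)}e^{m\|x\|}$. The negative contribution is at least
$ce^{-m\|x\|}$ in absolute value, because for small $\eta>0$ the set
$\{\theta\cdot e\le-\eta\}$ has positive mass independent of $e$. Comparing the two
proves (i).

(ii) Let $r$ be the minimax risk, and write $R_p(\theta,\delta_p)=R(\|\theta\|)$
for all $\theta\in\R^d$.

\emph{Expansion at the boundary.} For bounded $u\ne0$ and bounded $h\in\R^d$,
\[
\bigl|\,\|u+h\|^p-\|u\|^p-p\|u\|^{p-2}u\cdot h\,\bigr|
\le C\|h\|^2(1+\|u\|^{-1}),
\]
as one sees by separating the cases $\|h\|\le\|u\|/2$ and $\|h\|>\|u\|/2$. By
\eqref{eq:away}, $(m-\|\delta_p\|)^{-1}$ grows at most exponentially. Dominated
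convergence therefore gives
\begin{equation}\label{eq:expansion}
R(m+h)=R(m)+Ah+Bh^2+o(h^2)\qquad(h\to0).
\end{equation}

\emph{Translation.} For $0<h<1$, the rule $\delta^h(x)=\delta_p(x+he_1)-he_1$ has
risk $R(\|\theta+he_1\|)$. On the box $Q=[0,2m+1]\times[0,1]^{d-1}$,
\[
\int_Q(\delta^h-\delta_p)\cdot e_1\,dx\le2mh-(2m+1)h=-h ,
\]
so $\int_Q\|\delta^h-\delta_p\|^2dx\ge h^2/|Q|$. The posterior expected loss is
strongly convex on $\{\|a\|\le m+1\}$, uniformly in $x\in Q$. For $p>1$ this holds
because $\pi_p$ is not a point mass, and for $p=1$ because it is not carried by a
line. Hence the excess Bayes risk of $\delta^h$ satisfies
\[
ch^2\le\int\bigl(R(\|\theta+he_1\|)-r\bigr)\pi_p(d\theta)
\le\pi_p(\|\theta\|>m-h)\sup_{[m,m+h]}(R-r)_+ .
\]
So the boundary sphere meets the support, and $R(m)=r$. Since $R\le r$ on $[0,m]$,
we have $A\ge0$ in \eqref{eq:expansion}. If $A=0$, then $B\le0$ and the supremum
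above is $o(h^2)$, which is impossible. Thus $A>0$, and $R<r$ on some interval
$(m-\eps,m)$. The support avoids the corresponding shell by Lemma~\ref{lem:lfp},
so the sphere itself has positive mass. \qed
\end{proof}

\subsection{Balls of dimension at least two}

\begin{theorem}[The exponent is a complete invariant]\label{thm:ball}
Let $d\ge2$ and $m>0$. For every $p>1$,
\begin{equation}\label{eq:tail}
\lim_{\|x\|\to\infty}\|x\|\bigl(m-\|\delta_p(x)\|\bigr)=\frac{d+p-3}2 .
\end{equation}
For all $1\le p<q$, the losses $L_p$ and $L_q$ are incompatible.
\end{theorem}

\begin{proof}
We prove \eqref{eq:tail} for any $p\ge1$ for which \eqref{eq:away} holds. By
equivariance, $\delta_p(te_1)=a(t)e_1$. Fix $\lambda>0$, put $a=m-\lambda/t$, and
consider
\[
I(t)=\int\|\theta-ae_1\|^{p-2}(\theta_1-a)\,e^{t(\theta_1-m)}\mu_p(d\theta).
\]
By convexity of the posterior loss, $a(t)>a$ if $I(t)>0$, and $a(t)<a$ if
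$I(t)<0$. By Lemma~\ref{lem:boundary}, everything outside the hemisphere
$\{\|\theta\|=m,\ \theta_1>0\}$ contributes an exponentially small amount as
$t\to\infty$. On the hemisphere, $\mu_p$ is a positive multiple of surface measure.
With $y=t(m-\theta_1)$ we have there
\[
\theta_1-a=(\lambda-y)/t,\qquad \|\theta-ae_1\|^2=(2ay+\lambda^2/t)/t .
\]
Its contribution is thus a positive constant times
\[
t^{-\frac{d+p-1}2}\int_0^{mt}\Bigl(2ay+\frac{\lambda^2}t\Bigr)^{\frac{p-2}2}
\Bigl(2my-\frac{y^2}t\Bigr)^{\frac{d-3}2}(\lambda-y)e^{-y}\,dy .
\]
Put $\lambda_p=(d+p-3)/2$. If $\lambda_p>0$, dominated convergence shows that the
integral tends to a positive multiple of
\[
\int_0^\infty y^{\lambda_p-1}(\lambda-y)e^{-y}dy
=\Gamma(\lambda_p)(\lambda-\lambda_p).
\]
In the remaining case $(d,p)=(2,1)$ we have $\lambda_p=0$, and the integral tends
to $+\infty$ by Fatou's lemma on $(0,\lambda)$. In both cases
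$t(m-a(t))\to\lambda_p$.

If $1\le p<q$ are compatible, then $\delta_p=\delta_q$ almost everywhere. So
\eqref{eq:away} holds for both exponents, and $\lambda_p=\lambda_q$, a
contradiction. \qed
\end{proof}

\subsection{Intervals}

An interval has no curvature at its ends, and the minimax rule approaches them
exponentially fast. The rate reveals only the ratio of a gap in the prior to
$p-1$. We separate the two by locating the points where the rule is not analytic.

\begin{theorem}[Exclusivity on intervals]\label{thm:interval}
Let $\Theta=[-m,m]$ and $1\le p<q$, and suppose that $\delta$ is minimax under both
$L_p$ and $L_q$. Then $p$ is an even integer and $q$ is an integer. If $q$ is odd,
then $\delta$ is the rule \eqref{eq:tanh} with $k=q-1$. If $q$ is odd and $p=2$,
then $q=3$.
\end{theorem}

\begin{proof}
\emph{Step 1: one exponent.} Let $p>1$ be arbitrary. By Lemma~\ref{lem:boundary},
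$\pm m$ are isolated atoms of $\mu_p$. Put $s_p=\max(\supp\mu_p\setminus\{m\})$
and
\[
F(x,a)=\int\operatorname{sign}(\theta-a)|\theta-a|^{p-1}e^{\theta x}\mu_p(d\theta).
\]
For $|a|<m$, the function $x\mapsto e^{-ax}F(x,a)$ has positive derivative and runs
from $-\infty$ to $\infty$. Also $F$ is strictly decreasing in $a$. So $\delta_p$
is an increasing bijection from $\R$ onto $(-m,m)$. By the implicit function
theorem, its inverse $\xi$ is real analytic outside $\supp\mu_p$, and on all of
$(-m,m)$ if $p$ is even. For large $x$,
\[
\mu_p(\{m\})(m-\delta_p(x))^{p-1}e^{mx}
=\int_{[-m,s_p]}(\delta_p(x)-\theta)^{p-1}e^{\theta x}\mu_p(d\theta),
\]
and hence
\begin{equation}\label{eq:rate}
-\lim_{x\to\infty}\frac{\log(m-\delta_p(x))}x=\frac{m-s_p}{p-1}.
\end{equation}

\emph{Step 2: if $s_p>-m$ and $\xi$ is analytic at $s_p$, then $p$ is even.} Extend
$\xi$ to a small complex disc $D$ about $s_p$. With principal branches,
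\[
H(a)=\mu_p(\{m\})(m-a)^{p-1}e^{m\xi(a)}
-\int_{[-m,s_p]}(a-\theta)^{p-1}e^{\theta\xi(a)}\mu_p(d\theta)
\]
is holomorphic on $D\setminus(-\infty,s_p]$. It vanishes for real $a>s_p$, hence
identically. For real $a<s_p$ in $D$, subtract its limit from the upper half-plane
from the identity $F(\xi(a),a)=0$. The result is
\[
\bigl(1+e^{i\pi(p-1)}\bigr)\int_{(a,s_p]}(\theta-a)^{p-1}e^{\theta\xi(a)}
\mu_p(d\theta)=0 .
\]
The integral is positive, so $p$ is even.

\emph{Step 3: the smaller exponent is not $1$.} Suppose $p=1$, and take
$\delta=\delta_q$. If $\pi_1$ gave no mass to an open interval $I\subset(-m,m)$,
then for almost all $x\in\delta^{-1}(I)$ the posterior would put mass $\frac12$ on
each side of $I$. This is impossible, as the ratio of these masses is strictly
monotone in $x$. So $\pi_1$ has full support, and on $[-m,m]$
\[
r=R_1(\theta,\delta)=\theta-\E_\theta\delta+2\,\E_\theta(\delta-\theta)_+ .
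\]
By \eqref{eq:away} for $\delta_q$, the last term is $O((m-\theta)^N)$ for every $N$
as $\theta\uparrow m$. The entire function $\theta-\E_\theta\delta-r$ thus vanishes
to infinite order at $m$, hence identically. This contradicts the boundedness of
$\delta$.

\emph{Step 4: parity.} Now $\delta_p=\delta_q$, and \eqref{eq:rate} gives
$-m\le s_q<s_p<m$. So $s_p\notin\supp\mu_q$ and $\xi$ is analytic at $s_p$. By
Step 2, $p$ is even, and $\xi$ is analytic throughout $(-m,m)$. If $q$ is even we
are done. Otherwise Step 2, applied to $q$, forces $s_q=-m$. Then $\pi_q$ is
uniform on $\{-m,m\}$, and $\delta$ is \eqref{eq:tanh} with $k=q-1$.

\emph{Step 5: $k$ is an integer.} Since $p$ is even, $R_p(\cdot,\delta)$ is entire
and nonconstant. So $\mu_p$ consists of finitely many atoms $m(2t_j-1)$, with
masses $b_j>0$, and the $t_j\in[0,1]$ include $0$. With $w=e^{2mx/k}$, equation
\eqref{eq:bayes} becomes
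\[
\sum_jb_j\,w^{kt_j}\bigl(t_j-(1-t_j)w\bigr)^{p-1}=0\qquad(w>0).
\]
Take the largest $t_j$ for which $kt_j$ is an integer. If $t_j<1$, the power
$w^{kt_j+p-1}$ occurs exactly once in the expanded sum, which is impossible. So
$t_j=1$, and $k$ is an integer. It is even, because $q$ is not.

\emph{Step 6: $p=2$.} Here $M$ is proportional to $\cosh^k(mx/k)$, so $\pi_2$ has
$k+1$ atoms. For $\kappa$ slightly below the minimax risk,
$R_2(\cdot,\delta)-\kappa$ therefore changes sign at least $2k$ times. By Stein's
identity, $R_2(\theta,\delta)=\E_\theta S$ with $S=2\delta'+(\delta-x)^2-1$. In
terms of $y=mx/k$,
\begin{equation}\label{eq:sure}
S=\frac{2m^2}k(1-\tanh^2y)+m^2\tanh^2y-2ky\tanh y+\frac{k^2y^2}{m^2}-1 .
\end{equation}
Consequently
\[
(S-\kappa)\cosh^2y=\alpha y^2(1+\cosh2y)-ky\sinh2y+\alpha'\cosh2y+\alpha''
\]
with $\alpha>0$. For $i\ge1$, the coefficients of $(2y)^{2i}/(2i)!$ in this series
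form a convex sequence: a quadratic in $i$ with leading coefficient $\alpha$, plus
$\alpha/2$ at $i=1$. The full coefficient sequence thus has at most three sign
changes. By Descartes' rule, $S-\kappa$ has at most three positive zeros, so at
most six sign changes on $\R$. Gaussian convolution does not increase the number of
sign changes \cite{Karlin}. Hence $2k\le6$, and $k=2$. \qed
\end{proof}

\section{A collapse, and a coarser operator}
\label{sec:collapse}

\subsection{Squared and cubic error}

The pair $(2,3)$ left open by Theorem~\ref{thm:interval} is a true exception. In
particular, the three exponents of Theorem~\ref{thm:convex} cannot be replaced by
an arbitrary pair.

\begin{theorem}[One estimator for two exponents]\label{thm:collapse}
Let $d=1$, and let $m_*$ be the unique positive solution of
\begin{equation}\label{eq:mstar}
\E\tanh^2(mZ/2)=\frac1{1+e^{m^2/2}} .
\end{equation}
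On $[-m,m]$, the losses $L_2$ and $L_3$ are compatible if and only if $m=m_*$.
Their common minimax estimator is then $m_*\tanh(m_*x/2)$.
\end{theorem}

Numerically $m_*\approx1.40$. The proof uses only the bounds on $m_*$ established
in it.

\begin{proof}
The left side of \eqref{eq:mstar} increases from $0$ and the right side decreases
to $0$, so $m_*$ is well defined. By Theorem~\ref{thm:interval}, the only candidate
is $\delta(x)=m\tanh(mx/2)$. Put $c=m^2/2$, let $W\sim N(0,c/2)$, and set
\[
D_t=t+\tanh(W-ct),\qquad \rho_p(t)=\E|D_t|^p=m^{-p}R_p(mt,\delta).
\]
The functions $\rho_p$ are even. Let $\beta=\rho_2(0)=\E\tanh^2W$. The law of
$Y=mX/2$ at $\theta=mt$ has density $e^{2ty-ct^2}$ relative to its law at
$\theta=0$. Since $(1-\tanh y)^2e^{2y}=1-\tanh^2y$ is even,
\[
\rho_2(1)=\rho_3(1)=e^{-c}(1-\beta).
\]
The rule $\delta$ is Bayes under $L_3$ for a prior on $\{-m,m\}$. Under $L_2$ it is
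Bayes for exactly one prior, whose support is $\{-m,0,m\}$. Compatibility thus
requires $\rho_2(0)=\rho_2(1)$, which is \eqref{eq:mstar}. Conversely, let $m=m_*$.
Both Bayes risks then correspond to the value $\beta$, and it remains to show that
$\rho_2\le\beta$ and $\rho_3\le\beta$ on $[0,1]$.

\emph{Step 1: squared error.} By \eqref{eq:sure}, $S=m^2-1-4y\tanh y+4y^2/m^2$.
This is convex in $y^2$, because
\[
y\tanh y=\sum_{i\ge0}\frac{2y^2}{y^2+\pi^2(i+\frac12)^2}.
\]
For noncentral chi-squared variables,
$\frac{d^2}{d\lambda^2}\E g(\chi^2_1(\lambda))=\E g''(\chi^2_5(\lambda))$. So
$\rho_2$ is convex in $t^2$, and $\rho_2\le\beta$ on $[0,1]$.

\emph{Step 2: cubic error for $0\le t\le\frac13$.} We show that
$\rho_3(t)\le\rho_2(t)$. Put $g(u)=|u|^3-u^2$. Pairing $y$ with $-y$, it suffices
to prove
\[
e^{4ty}g(t-\tau)+g(t+\tau)\le0\qquad(y>0,\ \tau=\tanh y).
\]
This is clear if $t+\tau\le1$. Otherwise $t>0$ and $\tau>\frac23$, and on taking
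logarithms the claim becomes
\[
2y+\frac1t\artanh\frac{1-\tau}t\ \ge\ \frac2t\artanh\frac t\tau .
\]
The right side is at most $6\artanh\frac12=\log27$. The left side is at least
$\log\frac53-\log(1-\tau)+9(1-\tau)\ge\log(15e)>\log27$.

\emph{Step 3: $0.93<c<1$ and $\beta<0.283$.} We compare the two sides of
\eqref{eq:mstar} at two values of $c$. From $\tanh^2y\le1-e^{-y^2}$ we get
$\beta\le1-(1+c)^{-1/2}$. At $c=0.93$ this is below $0.281$, while
$0.282<1/(1+e^{c})<0.283$.

At $c=1$, the variable $G=\sinh2W-2eW$ is orthogonal to $W$, and
\[
\E G^2=\tfrac12(e^4-1)-2e^2<13,\quad \E[W\tanh W]=\tfrac12(1-\beta),\quad
\E[G\tanh W]=e\beta-1 .
\]
Bessel's inequality gives $\beta\ge\frac12(1-\beta)^2+\frac1{13}(1-e\beta)^2$,
which fails for $\beta\le0.269$. So $\beta>0.269>1/(1+e)$ at $c=1$. The stated
bounds follow by monotonicity.

\emph{Step 4: cubic error for $\frac13\le t<1$.} We compare the negative part of
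$D_t$ with the saving in its positive part. Put $b=\tanh(ct)$, so that
$b\le\min(t,0.77)$. If $D_t<0$, then $W<0$, and with $\tau=\tanh(-W)$,
\[
\frac{|D_t|}{1-t}\le\frac{\tanh(ct-W)-b}{1-b}=\frac{(1+b)\tau}{1+b\tau}.
\]
The maximum of $(1+b)^3\tau/(1+b\tau)^3$ over $\tau\in[0,1]$ is $1$ if
$b\le\frac12$, and $4(1+b)^3/(27b)<1.07$ otherwise. Therefore
\begin{equation}\label{eq:negative}
\E(D_t)_-^3\le1.07\,(1-t)^3\beta/2\le0.152\,(1-t)^3 .
\end{equation}

Since $c<1$, we have $\partial_tD_t\ge\tanh^2(W-ct)\ge0$. Hence
\[
\beta-\E(D_t)_+^3=\E[D_1^3-(D_t)_+^3]\ge\E[\gamma_t(W);\,W\ge1],
\]
where
\begin{align*}
\gamma_t(w)&=\int_t^13\bigl(s+\tanh(w-s)\bigr)^2\tanh^2(w-s)\,ds\\
&=\bigl(1+\tanh(w-1)\bigr)^3-\bigl(t+\tanh(w-t)\bigr)^3 .
\end{align*}
For $w\ge1$, $\gamma_t(w)$ increases with $w$. Both $s+\tanh(w-s)$ and
$\tanh(w-s)/(1-s)$ are nondecreasing in $s$, the latter by concavity of $\tanh$ on
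$[0,\infty)$. So $\gamma_t(w)/(1-t)^3$ is nondecreasing in $t$, and it is enough to
evaluate it at $t=\frac13$. By Step 3, $P(W\ge w)\ge\Phi(-1.47w)$, with $\Phi$ the
standard normal distribution function. The following values are rounded down.
\begin{center}
\begin{tabular}{lcccc}
\toprule
$w$ & $1$ & $1.25$ & $1.5$ & $1.75$\\
\midrule
$\gamma_{1/3}(w)$ & $0.23$ & $0.74$ & $1.57$ & $2.54$\\
$\Phi(-1.47w)$ & $0.070$ & $0.033$ & $0.013$ & $0.005$\\
\bottomrule
\end{tabular}
\end{center}
Thus $\E[\gamma_{1/3}(W);\,W\ge1]$ is at least
\[
0.23\cdot0.070+0.51\cdot0.033+0.83\cdot0.013+0.97\cdot0.005>0.048 .
\]
It follows that
$\beta-\E(D_t)_+^3\ge\frac{27}8\cdot0.048\,(1-t)^3=0.162\,(1-t)^3$. Together with
\eqref{eq:negative}, this gives $\rho_3(t)\le\beta$. \qed
\end{proof}

\subsection{Admissibility}

A unique minimax estimator on a compact set is admissible on $\R^d$. Admissibility
is in this sense a coarser operator, under which compatibility is easier to achieve
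\cite{Halkiewicz}. By \eqref{eq:tanh}, $L_2$ shares a nonlinear admissible rule
with $L_q$ for every integer $q\ge3$. For three exponents, however,
Proposition~\ref{prop:zeros} still applies. The additional difficulty is that $M$
no longer comes with a growth bound.

\begin{theorem}[Simultaneous admissibility]\label{thm:admissible}
Let $\Theta=\R^d$ and let $q\ge6$ be even. An estimator that has finite risk and is
admissible under each of $L_2$, $L_4$ and $L_q$ is affine. In particular, for
$d\ge3$, no estimator with bounded risks is admissible under all three losses.
\end{theorem}

\begin{proof}
\emph{Generalized priors.} We use the following complete class theorem
\cite[Theorem~5.7.15]{LC}. If the densities are positive, and the loss is
continuous, strictly convex and tends to infinity in the action, then every
admissible $\delta$ is an almost everywhere limit of Bayes rules $\delta_n$ for
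finitely supported priors.

Fix $p\in\{2,4,q\}$, and let $\nu_n$ be the measures attached to these priors.
Scale them so that
\[
G_n(x)=\int(1+\|\theta\|^{p-2})e^{\theta\cdot x}\nu_n(d\theta)
\]
has $G_n(0)=1$. We claim that $\|\nabla G_n(x)\|\le C(\delta_n(x))\,G_n(x)$ with
$C$ locally bounded. For $p=2$ this is immediate. For $p\ge4$ it follows from
\eqref{eq:bayes}, because
$(1+\|\theta\|^{p-2})\theta-\|\theta-a\|^{p-2}(\theta-a)$ has degree at most $p-2$
in $\theta$. By convexity, $\log G_n(x)\le x\cdot\nabla\log G_n(x)$. So
$\sup_nG_n(x)<\infty$ for almost every $x$, and then for every $x$. A subsequence
of $\nu_n$ converges weakly, with all exponential moments, to a nonzero measure
$\mu_p$, and $\delta$ satisfies \eqref{eq:bayes} for $\mu_p$ almost everywhere.
Proposition~\ref{prop:zeros} now gives $\delta=\nabla\Lambda$, where
$\Lambda=\log M$ is entire.

\emph{Growth along a sequence.} Put $f(x)=M(x)e^{-\|x\|^2/2}$. Fix a unit vector
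$u$, and write $x=x'+tu$ with $x'\perp u$. We claim that
\begin{equation}\label{eq:liminf}
\liminf_{t\to\infty}e^{-t}f(x'+tu)\le1\qquad\text{for almost every }x'.
\end{equation}
If not, there are $T\ge0$ and a set $E\subseteq u^\perp$ of positive measure such
that $f\ge e^{t-T}$ for $x'\in E$ and $t\ge T$. Put $\psi(t)=(1-e^{T-t})_+$ and
$h=-\mathbf 1_E(x')\psi(t)/f$. Then $|h|\le1$ and
$|\partial_uh|\le1+\|\delta-x\|$. Since $\delta-x=\nabla\log f$, Stein's identity
gives, for every $\theta$,
\[
R_2(\theta,\delta+hu)-R_2(\theta,\delta)
=\E_\theta\Bigl[\mathbf 1_E\Bigl(\frac{\psi^2}{f^2}-\frac{2\psi'}f\Bigr)\Bigr]<0 .
\]
This contradicts admissibility and proves \eqref{eq:liminf}.

\emph{Growth everywhere.} Fix $x'$ for which \eqref{eq:liminf} holds for both $u$
and $-u$. Let $k(z)$ be $\Lambda(x'+zu)$ minus its affine part at $z=0$. Then $k$
is entire, is convex and nonnegative on $\R$, and satisfies $\re k(z)\le k(\re z)$.
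In particular $b(y)=-\re k(iy)\ge0$, and $b(y)=O(y^2)$ near $0$. Let $R\to\infty$
along a sequence with $k(2R)=O(R^2)$. For fixed $s>0$, Nevanlinna's formula for the
right half-disc \cite[Lecture~24]{Levin} reads
\begin{align*}
\frac{k(s)}s={}&-\frac1\pi\int_{-R}^Rb(y)
\Bigl[\frac1{s^2+y^2}-\frac{R^2}{R^4+s^2y^2}\Bigr]dy\\
&+\frac2{\pi R}\int_{-\pi/2}^{\pi/2}\re k(Re^{i\varphi})\cos\varphi\,
\bigl(1+O(s^2/R^2)\bigr)d\varphi .
\end{align*}
Letting $s\downarrow0$ gives Carleman's identity
\[
\int_{-R}^Rb(y)\bigl(y^{-2}-R^{-2}\bigr)dy
=\frac2R\int_{-\pi/2}^{\pi/2}\re k(Re^{i\varphi})\cos\varphi\,d\varphi .
\]
Its left side is nonnegative, so
$\int|\re k(Re^{i\varphi})|\cos\varphi\,d\varphi=O(R^2)$. The same identity at
radius $2R$ gives $\int_{-R}^Rb=O(R^3)$. Subtract the case $s=0$ from Nevanlinna's
formula. By these two bounds the error terms are $O(1/R)$, and monotone convergence
gives
\[
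k(s)=\frac{s^3}\pi\int_{\R}\frac{b(y)}{y^2(s^2+y^2)}\,dy\qquad(s>0).
\]
Hence $k(s)=o(s^3)$ as $s\to\infty$, and likewise $k(-s)=o(s^3)$. Thus
$\re k(z)\le o(|z|^3)$, and $k$ has degree at most two by the
Borel--Carath\'eodory inequality. By continuity, $\partial_u^3\Lambda=0$
everywhere, for every $u$. So $\delta$ is affine.

Finally, an affine estimator with bounded risk is a translate of $X$. For $d\ge3$
it is inadmissible under $L_2$ \cite{Stein}. \qed
\end{proof}

\section{Discussion}
\label{sec:discussion}

For a normal mean in a convex set with nonempty interior, minimaxity for all power
losses is attainable exactly when $X$ attains it. On balls of dimension at least
two, each exponent forms its own compatibility class. On intervals, each exponent
that is not an integer does, and so does $p=1$. Even without a constraint, in
dimension three or more, no estimator is both minimax and admissible for all power
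losses.

The results concern exact optimality. They give no lower bound on the risk lost by
using the minimax rule for one exponent under another. The classification of pairs
is complete only for balls with $d\ge2$. On an interval, the undecided pairs $p<q$
are those with both exponents even, and those with $p\ge4$ even and $q$ odd.

Two problems remain. The first is whether $(p,q,m)=(2,3,m_*)$ is the only
coincidence on an interval. In view of \eqref{eq:tanh}, a proof must use more about
least favourable priors than the Bayes equation. The second is whether distinct
exponents are incompatible on every convex body of dimension at least two. The
proof of Theorem~\ref{thm:ball} relies on the uniformity of the prior on the
boundary, and we have no substitute for this on a general ellipsoid.

\end{document}
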